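# Perturbing the Cosine Router Is Necessary and Sufficient for Recovering Wide ReLU Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

The cosine router of a mixture of experts (MoE) divides each token by its norm, and the perturbed cosine router adds a constant $\tau$ to that norm. Nguyen et al. (2025) argued that this perturbation speeds up expert estimation, but their lower bound for the cosine router concerns a redundant scale parameter and not the experts. We prove a separation for the experts themselves when they are networks of unrestricted width. For $k\ge3$ norm-bounded, bias-free, two-layer ReLU experts in dimension $d\ge3$, no estimator is consistent under the cosine router. Under an unknown perturbed cosine router in general position, the minimax risk for large $n$ is of order
$$\big(n\,\tau^{2\lfloor (k-1)/2\rfloor}\big)^{-\frac{m+1}{6m-2}},\qquad m=\min\{k,d\},$$
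up to a logarithm when $m=3$. The exponent exceeds $1/6$ for every dimension and number of experts. We also prove an inverse inequality with the optimal exponent for bias-free ReLU experts of any depth. Finally, wide GELU experts are unidentifiable under the linear router, but are estimated at a polynomial rate under the perturbed cosine router. Of the three routers, only the perturbed one recovers both families.

## 1 Introduction

A mixture of experts (MoE) combines several sub-models, called experts, with weights that a router computes from the input token (Jacobs et al., 1991). In large models each expert is a wide feed-forward network. The Switch Transformer, for example, uses two-layer ReLU networks without biases (Fedus et al., 2022).

The usual linear router scores an expert by the inner product of the token with an embedding. To counter representation collapse, Chi et al. (2022) proposed the cosine router, which normalizes both vectors.

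Statistical theory compares routers by how fast the individual experts can be recovered. Ho et al. (2022) obtained rates for Gaussian MoE, and Nguyen et al. (2024) treated least squares under the linear router. More recently, Nguyen et al. (2026) proved upper bounds directly for expert functions in Gaussian MoE with parametric analytic experts, and Ghosh et al. (2026) bounded the prediction error of parametric MoE. Tran et al. (2025) showed that finite ReLU experts are identifiable under a generic linear router, without giving rates. For networks of unrestricted width, minimax rates are known when a single network is observed directly (Parhi and Nowak, 2023; Yang and Zhou, 2024).

The closest work is Nguyen et al. (2025). They introduced the perturbed cosine router and argued that it replaces possibly logarithmic expert rates by polynomial ones. Two gaps leave that comparison open.

First, the proof of their lower bound rescales an embedding, which changes neither the regression function nor any expert. It shows that the length of the embedding is unidentifiable, and it gives no lower bound on the error of the experts.

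Second, their upper bounds need a fixed finite parametrization whose derivatives are linearly independent. This fails for any network with a trainable output layer.

We ask whether the perturbation helps to recover such networks, and by how much.

**Problem setting.** Fix $k,d\ge3$. We observe $n$ i.i.d. pairs with $Y_i=f_{G_*}(X_i)+\varepsilon_i$, where $X_i\sim\mu$ and $\varepsilon_i\sim\mathcal N(0,\sigma^2)$ are independent. A model $G=(\omega,h)$ consists of a router $\omega=(u_j,b_j)_{j\le k}$ and experts $h=(h_j)_{j\le k}$. Its regression function is
$$f_G(x)=f_{\omega,h}(x)=\sum_{j=1}^k \mathrm{Softmax}\Big(\frac{u_j^\top x}{\|x\|+\tau}+b_j\Big)\,h_j(x).\tag{1}$$
This is the *cosine router* if $\tau=0$ and the *perturbed cosine router* if $0<\tau\le1$. The *linear router* uses the scores $u_j^\top x+b_j$ instead.

In the notation of Nguyen et al. (2025), $\tau=\tau_2$ and $u_j=\beta_{1j}/(\|\beta_{1j}\|+\tau_1)$. Their constant $\tau_1$, like a fixed temperature, only changes the range of the $u_j$. The softmax ignores common shifts, so we center every router: $\sum_ju_j=0$ and $\sum_jb_j=0$.

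**Expert classes.** Fix $B>0$. We use three classes, none of which restricts the width.

- $\mathcal H_{\rm ReLU}$ consists of the functions $\int_{\|w\|=1}\mathrm{ReLU}(w^\top x)\,d\nu(w)$, where the signed measure $\nu$ has total variation at most $B$.
- $\mathcal H_{\rm hom}$ consists of the $B$-Lipschitz functions with $h(rx)=rh(x)$ for $r\ge0$. It contains $\mathcal H_{\rm ReLU}$ and all $B$-Lipschitz bias-free ReLU networks of any depth.
- $\mathcal H_{\rm GELU}$ is the uniform closure, on the input space, of the sums $\sum_l\nu_l\,\mathrm{GELU}(w_l^\top x+w_{l0})$ with $\|w_l\|\le1$ and $\sum_l|\nu_l|(1+|w_{l0}|)\le B$.

**Universal assumptions.**

*(A.1) Varying token norms.* The law $\mu$ is supported on $\mathcal X=\{r_0\le\|x\|\le r_1\}$, where $0<r_0<r_1$. Its density is bounded above and away from zero there.

*(A.2) General position.* The router lies in a nonempty compact set $\Omega$ that is closed under relabeling. For each $\omega\in\Omega$ and each forest on $[k]$ with at most $d$ edges, the differences $u_i-u_j$ along the edges are linearly independent. This holds for almost every choice of embeddings. For $k\le d+1$ it is affine independence.

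*(A.3) The experts are not all equal.* We have $\max_{i,j}\|h_i-h_j\|_\mu\ge\gamma$. Here $\gamma>0$ is small enough that $\frac12\mathcal H$ contains a function of norm at least $2\gamma$, where $\mathcal H$ is the expert class.

Let $\mathcal G(\mathcal H)$ be the set of models with experts in $\mathcal H$ that satisfy these assumptions. It is compact by the Arzelà–Ascoli theorem. The loss and the minimax risk are
$$\mathcal L(G,G')=\min_{\varsigma}\max_j\|h_j-h'_{\varsigma(j)}\|_\mu,\qquad \mathcal R_n(\mathcal H)=\inf_{\overline G_n}\sup_{G_*\in\mathcal G(\mathcal H)}\mathbb E\,\mathcal L(\overline G_n,G_*),$$
where $\varsigma$ ranges over permutations and $\overline G_n$ over all estimators, possibly randomized.

**Least squares estimation.** Let $\widehat G_n$ minimize $\sum_i(Y_i-f_G(X_i))^2$ over $\mathcal G(\mathcal H)$. For a bounded class with sup-norm covering numbers $\mathcal N(\delta)$, the expected squared prediction error is at most a constant times $\delta+(1+\log\mathcal N(\delta))/n$ (Schmidt-Hieber, 2020, Lemma 4). Our regression functions are uniformly bounded and Lipschitz on $\mathcal X$, so $\log\mathcal N(\delta)\lesssim\delta^{-d}$. Under all three routers, therefore,
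$$\mathbb E\|f_{\widehat G_n}-f_{G_*}\|_\mu^2\lesssim n^{-1/(d+1)}.\tag{2}$$

**Technical challenges.** The weights of the cosine router are constant along rays, and a bias-free ReLU expert is linear along rays. Each ray therefore reveals only one combination of the $k$ experts. When $\tau>0$, the norm of the token moves the weights, and each ray becomes a varying-coefficient regression (Hastie and Tibshirani, 1993). Identifying a mixture through a variable that moves only its weights is a familiar idea in econometrics (Henry et al., 2014).

Two difficulties remain. The router is unknown and must be separated from infinite-dimensional experts. In addition, the regression along a ray degenerates wherever two scores tie, and up to $m$ scores tie at once. These ties determine the rate, much as a zero of the design density does in curve estimation (Gaïffas, 2005).

**Main contributions.** Put
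$$m=\min\{k,d\},\qquad \alpha=\frac{m+1}{6m-2},\qquad \kappa=\Big\lfloor\frac{k-1}2\Big\rfloor,\qquad n_\tau=\max\{2,\,n\tau^{2\kappa}\}.$$

**1. Cosine router.** Wide ReLU experts cannot be estimated consistently, even if the router is known (Theorem 1).

**2. Perturbed cosine router.** Bias-free ReLU experts of any depth are stably determined by the regression function (Theorem 2). For two layers the minimax rate is $n_\tau^{-\alpha}$ (Theorem 3, the main result). Wide GELU experts are also recovered at a polynomial rate, although the linear router cannot identify them (Theorem 4).

*Table 1: Expert estimation at unrestricted width. "Impossible" means that no estimator is consistent.*

| Router | $\mathcal H_{\rm ReLU}$ | $\mathcal H_{\rm hom}$ | $\mathcal H_{\rm GELU}$ |
|---|---|---|---|
| Linear | polynomial | polynomial | impossible |
| Cosine | impossible | impossible | polynomial |
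| Perturbed cosine | $n_\tau^{-\alpha}$ (minimax) | polynomial | polynomial |

**Outline.** Sections 2 and 3 treat the two cosine routers. Section 4 gives practical implications and Section 5 concludes. The proofs are in the appendices.

**Notations.** We write $[k]=\{1,\dots,k\}$, $\mathbb S$ for the unit sphere of $\mathbb R^d$, and $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm. Constants in $\lesssim$ and $\asymp$ may depend on $k,d,\mu,\sigma,\Omega,B,\gamma$, but not on $n$ or $\tau$. Constants in $\lesssim_\tau$, and those written $C_\tau$, may also depend on $\tau$.

## 2 Cosine Router Mixture of Experts

**Theorem 1.** *Let $\tau=0$, and let $\mathcal H$ be $\mathcal H_{\rm ReLU}$ or $\mathcal H_{\rm hom}$. For every $\omega\in\Omega$ there are models $G,G'\in\mathcal G(\mathcal H)$ with router $\omega$ such that $f_G=f_{G'}$ and $\mathcal L(G,G')>0$. In particular, $\inf_n\mathcal R_n(\mathcal H)>0$.*

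The proof is in Appendix A. We make two comments.

**(i) Source of the failure.** The theorem holds for embeddings of any length. The failure comes from invariance to the scale of the token, not of the embedding.

**(ii) Finite width.** Sampling $W$ neurons from $\nu$ approximates a member of $\mathcal H_{\rm ReLU}$ to within $O(W^{-1/2})$ in $L^2(\mu)$. For large $n$, the lower bounds in Theorems 1 and 3 therefore persist when the true experts are restricted to width $n$.

## 3 Perturbed Cosine Router Mixture of Experts

Any positive $\tau$ removes this obstruction, with no condition on the parametrization of the experts.

**Theorem 2.** *Let $0<\tau\le1$. Any $G,G'\in\mathcal G(\mathcal H_{\rm hom})$ satisfy, after relabeling $G'$,*
$$\|\omega-\omega'\|\lesssim_\tau\|f_G-f_{G'}\|_\mu,\qquad \max_j\|h_j-h_j'\|_\mu\lesssim_\tau\|f_G-f_{G'}\|_\mu^{2\alpha}.$$
*The exponent $2\alpha$ cannot be increased. Both inequalities also hold for the linear router.*

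The proof is in Appendix B.1. Together with (2), the theorem gives least squares a polynomial expert rate. For two-layer experts, a different estimator attains the optimal rate.

**Theorem 3.** *For all $0<\tau\le1$ and $n\ge2$,*
$$n_\tau^{-\alpha}\ \lesssim\ \mathcal R_n(\mathcal H_{\rm ReLU})\ \lesssim\ n_\tau^{-\alpha}(\log n_\tau)^{\mathbf 1\{m=3\}}+C_\tau n^{-1/4}.$$
*The lower bound holds even if the router is known. The estimator in the upper bound also recovers the unknown router, with expected error at most $C_\tau n^{-1/2}$.*

The proof is in Appendix B.2. The theorem has two consequences.

**(i) Dependence on $n$.** We have $\alpha=1/4$ for $m=3$, and $1/6<\alpha<1/4$ for $m\ge4$. The last term is therefore negligible as $n\to\infty$, and the bounds match, up to a logarithm when $m=3$. If $k\le d$, the exponent does not depend on the dimension.

**(ii) Dependence on $\tau$.** The constants in the leading terms do not depend on $\tau$, so the effective sample size is $n\tau^{2\kappa}$. The risk stays bounded away from zero whenever $\tau\lesssim n^{-1/(2\kappa)}$.

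The linear router also recovers ReLU experts, by Theorem 2. Smooth experts distinguish it from the perturbed cosine router.

**Theorem 4.** *Let $\mathcal H=\mathcal H_{\rm GELU}$.*

*(a) Under the linear router, $\inf_n\mathcal R_n(\mathcal H)>0$, even if the router is known.*

*(b) For each $\tau\in[0,1]$ there is $\zeta>0$ such that, in model (1),*
$$\mathcal L(G,G')\lesssim_\tau\|f_G-f_{G'}\|_\mu^{\zeta}\qquad\text{for all }G,G'\in\mathcal G(\mathcal H).$$
*Hence least squares estimates every expert at a polynomial rate.*

The proof is in Appendix B.3. Wide GELU networks can imitate the ratio of two linear-router weights. Dividing by the token norm gives the router essential singularities at complex inputs, which entire experts cannot imitate.

## 4 Practical Implications

**1. Which norm to perturb.** The benefit comes from perturbing the norm of the token. Perturbing only the norms of the embeddings leaves Theorem 1 in force.

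**2. Size of the perturbation.** For $m\ge4$, reaching a small error $\epsilon$ takes of the order of $\tau^{-2\kappa}\epsilon^{-1/\alpha}$ samples. A tiny $\tau$ chosen for numerical stability is therefore of little statistical use. The bounds favor a $\tau$ comparable to the token norm.

**3. Normalization before the router.** If all tokens have the same norm, then (1) is a cosine router with rescaled embeddings, and the proof of Theorem 1 applies. The variation in (A.1) is essential.

## 5 Conclusion

For wide bias-free ReLU experts, perturbing the cosine router turns an unidentifiable problem into one with a polynomial rate, and we have determined that rate in both $n$ and $\tau$. The perturbed router also recovers wide GELU experts, which the linear router does not.

The analysis has limitations. Routing is dense, $k$ is known, and the model is well specified. The constants are not explicit in $k$ and $d$. The optimal estimator uses the input density, and we make no claim about its running time. A logarithmic gap remains when $m=3$, and we have not optimized the exponent in Theorem 4.

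---

# Supplementary Material

Appendices A and B prove the theorems, using six lemmas that are stated and proved in Appendix C.

Write $x=r\theta$ with $r=\|x\|$, and let $s=r/(r+\tau)$. For $\tau>0$, the variable $s$ ranges over an interval $I$ of length $|I|\asymp\tau$. Put
$$c=m-1,\quad a_j=u_j^\top\theta,\quad p_j=e^{b_j},\quad D_\omega(s,\theta)=\sum_jp_je^{sa_j},\quad \pi_j(x)=\prod_{i\ne j}(u_j-u_i)^\top x.$$
Thus $c\ge2$ and $2\alpha=(2+c)/(2+3c)$. For homogeneous experts,
$$f_{\omega,h}(x)=rF_{\omega,h}(s,\theta),\qquad F_{\omega,h}=D_\omega^{-1}\sum_jp_jh_j(\theta)e^{sa_j}.$$
Since $\mathrm{ReLU}(y)=(|y|+y)/2$, each $h\in\mathcal H_{\rm ReLU}$ is the sum of an even part $h^{\rm ev}=\frac12\int|w^\top x|\,d\nu(w)$ and a linear part $h^{\rm lin}$.

We use three published facts.

**(F1)** There is $q=q(d)$ such that every even $\Psi\in C^q(\mathbb S)$ equals $\int_{\mathbb S}|w^\top\theta|\,d\nu(w)$ for some $\nu$ of total variation $\lesssim\|\Psi\|_{C^q}$ (Bach, 2017, Proposition 2).

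**(F2)** Let $\mathcal F$ be a pointwise measurable VC-subgraph class with envelope $\Phi$. Then $\mathbb E\sup_{\phi\in\mathcal F}|(P_n-P)\phi|\le Cn^{-1/2}\|\Phi\|_{L^2(P)}$, where $C$ depends only on the VC index. The same holds after multiplying $\mathcal F$ and $\Phi$ by a fixed function (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1 and Lemma 2.6.18).

**(F3)** If a measurable set fills a fraction at least $\vartheta$ of a ball in $\mathbb R^d$, then the supremum of a polynomial of degree $L$ over the ball is at most $(4d/\vartheta)^L$ times its supremum over the set (Brudnyi and Ganzburg, 1973).

## A Proof of Results for Cosine Router MoE

**Proof of Theorem 1.** Let $\theta^{(1)}$ be the first coordinate of $\theta$. Define
$$g_1=\frac{r\theta^{(1)}}{p_1}\sinh(a_2-a_3),\quad g_2=\frac{r\theta^{(1)}}{p_2}\sinh(a_3-a_1),\quad g_3=\frac{r\theta^{(1)}}{p_3}\sinh(a_1-a_2),$$
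and $g_j=0$ for $j>3$. These functions are homogeneous, even and smooth on $\mathbb S$, and $g_1\neq0$. By (F1), a small multiple of each lies in $\frac12\mathcal H_{\rm ReLU}$.

Expanding into exponentials gives
$$e^{a_1}\sinh(a_2-a_3)+e^{a_2}\sinh(a_3-a_1)+e^{a_3}\sinh(a_1-a_2)=0.$$
As $s=1$ when $\tau=0$, this says that $f_{\omega,g}=0$. Lemma 1, applied to a small multiple of $g$, completes the proof. ∎

## B Proof of Results for Perturbed Cosine Router MoE

### B.1 Proof of Theorem 2

The bound on the router follows from Lemma 3.

For the experts we may assume that $\|f_G-f_{G'}\|_\mu\le1$. Take any $\eta\in(0,1]$ that is at least this norm, and let $g=h-h'$. Since $F_{\omega,h'}$ is Lipschitz in $\omega$, we have $\|F_{\omega,g}\|_{L^2(I\times\mathbb S)}\lesssim_\tau\eta$. Apply Lemma 4(a) to $D_\omega F_{\omega,g}(\cdot,\theta)$ and integrate over $\theta$. By homogeneity, this gives
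$$\int_{\|x\|\le3}\pi_j^2g_j^2\,dx\lesssim_\tau\eta^2 .$$

Now use Lemma 5 with this $\eta$. By (9), $\|\lambda_t\Delta_tg_j\|_{L^2(\mathcal C)}\lesssim_\tau\eta$ for every cell $\mathcal C$ and scale $t$.

For $t\ge t_0$ we get $\|\Delta_tg_j\|_{L^2(\mathcal C_t)}\lesssim_\tau\eta t^{-c}$. These terms sum to a constant times $\eta t_0^{-c}=\eta^{2\alpha}$.

For $t<t_0$, the Cauchy–Schwarz inequality gives
$$\|\Delta_tg_j\|^2_{L^2(\mathcal C_t)}\lesssim t\int_{\mathcal C_t}|\Delta_tg_j|\lesssim_\tau\eta\,tV_t.$$
Hence (10) and (11) yield $\|g_j\|_\mu\lesssim_\tau\eta^{2\alpha}$.

The same argument applies to the linear router, with $s=r$ and $I=[r_0,r_1]$. The optimality of the exponent follows by letting $t\to0$ in (3) below. ∎

### B.2 Proof of Theorem 3

**Lower bound.** We perturb the experts near a direction where $m$ scores tie.

*Step 1: Coordinates.* Fix $\omega\in\Omega$, and choose $\theta_0\in\mathbb S$ orthogonal to $u_2-u_1,\dots,u_m-u_1$. Use linear coordinates $(y_0,y,y')\in\mathbb R\times\mathbb R^c\times\mathbb R^{d-m}$, where $y_0=\theta_0^\top x$, $y_i=(u_{i+1}-u_1)^\top x$, and $y'$ vanishes at $\theta_0$.

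If $k>m$, then $m=d$ and $y'$ is absent. In that case no further tie occurs at $\theta_0$. Indeed, the star on $[m]$ together with an edge not contained in $[m]$ is a forest with $d$ edges, so (A.2) applies.

*Step 2: The perturbation.* Let $\chi(y,y')$ be smooth, nonzero, and compactly supported in the set where $0,y_1,\dots,y_c$ are distinct. Take $E_a$ and $R_j(a)$ from Lemma 4(b), with $a=(u_j^\top\theta)_j$. For $y_0>0$ set
$$g_j(x)=t^{1+c}\,r\,\chi\Big(\frac y{ty_0},\frac{y'}{y_0}\Big)\frac{R_j(a)}{p_j\pi_j(\theta)},$$
and extend $g_j$ to an even function. Here $0<t\le t_1$ for a small constant $t_1$.

The support has $\mu$-measure $\asymp t^c$. On it, $|\pi_j|\asymp t^c$ for $j\le m$ and $|\pi_j|\asymp1$ for $j>m$. Also $|R_1|\asymp1$. On the two halves of the support, $D_\omega f_{\omega,g}$ equals $t^{1+c}r\chi E_a(\pm s)$, and $|E_a(\pm s)|\lesssim(1-s)^\kappa\lesssim\tau^\kappa$. Therefore
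$$\max_j\|g_j\|_\mu\asymp t^{1+c/2},\qquad \|f_{\omega,g}\|_\mu\lesssim\tau^\kappa t^{1+3c/2}.\tag{3}$$

*Step 3: Membership in the class.* Write $g_j(x)=t\,\Psi_{j,t}(y_0,y/t,y')$. The function $\Psi_{j,t}$ is even, homogeneous, and supported in a double cone that does not depend on $t$. In the rescaled coordinates, $t^c/\pi_j$ is smooth on this cone, jointly in $t\in[0,t_1]$. Thus every derivative of $\Psi_{j,t}$ is bounded on the unit sphere, uniformly in $t$.

Apply (F1) to $\Psi_{j,t}$. For a unit vector $w$, we have $t\,|w^\top(y_0,y/t,y')|=|\tilde w^\top x|$ with $\|\tilde w\|\lesssim1$. Hence a multiple of $g$, with a factor independent of $t$, satisfies the hypotheses of Lemma 1.

Choose $t=t_1n_\tau^{-1/(2+3c)}$. Then $n\|f_{\omega,g}\|_\mu^2\lesssim1$ by (3), and Lemma 1 gives $\mathcal R_n\gtrsim t^{1+c/2}\asymp n_\tau^{-\alpha}$.

**Upper bound.** The experts are bounded, so we may assume $n\tau^{2\kappa}\ge2$. Split the sample into halves. Let $\varrho$ be the density of $(s,\theta)$ on $I\times\mathbb S$. Since $ds/dr\asymp\tau$, we have $|I|\varrho\asymp1$.

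Both stages below are minimum distance estimators in the spirit of Yatracos (1985). We minimize to within $1/n$ over countable dense subsets, which makes the estimators measurable.

*Step 1: The router and the linear parts.* Let $T=A\phi$ be a test function for the norm $\|\cdot\|_*$ of Lemma 3. The average of $YT(s,\theta)/(r\varrho(s,\theta))$ over the first half of the sample is unbiased for $\int F_{G_*}T$.

Expand $A$ in a Fourier series on a cube in $\mathbb R^{1+d}$. Its coefficient at frequency $l$ is $O((1+\|l\|)^{-d-2})$, which is summable. The factor $\phi$ is either $1$ or a mixture of ReLU neurons, and the neurons form a VC-subgraph class. Applying (F2) at each frequency shows that the supremum of the error over $T$ has expectation $\lesssim_\tau n^{-1/2}$.

Let $\widetilde G=(\tilde\omega,\tilde h)\in\mathcal G(\mathcal H_{\rm ReLU})$ minimize the largest discrepancy between these averages and $\int F_{\widetilde G}T$. Then $\mathbb E\|F_{\widetilde G}-F_{G_*}\|_*\lesssim_\tau n^{-1/2}$. By Lemma 3, after relabeling $G_*=(\omega_*,h)$,
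$$\delta:=\|\tilde\omega-\omega_*\|+\max_j\|\tilde h_j^{\rm lin}-h_j^{\rm lin}\|_\mu\quad\text{satisfies}\quad\mathbb E\,\delta\lesssim_\tau n^{-1/2}.\tag{4}$$

From now on we condition on the first half, and compute $a_j,p_j,\pi_j$ and $D$ from $\tilde\omega$. Uniformly on $\mathcal X$,
$$Y-f_{\tilde\omega,\tilde h^{\rm lin}}(X)=f_{\tilde\omega,h^{\rm ev}}(X)+O(\delta)+\varepsilon.\tag{5}$$

*Step 2: Isolating one expert.* Fix $j$, and let $J=I\cup(-I)$ carry its uniform probability measure. For $\theta$ without ties, let $K(\cdot,\theta)$ be the element of $\mathrm{span}\{e^{sa_i}\}$ whose $L^2(J)$ inner product with $e^{sa_i}$ is $\mathbf 1\{i=j\}$. Lemma 4(a) gives
$$\|K(\cdot,\theta)\|_{L^2(J)}\lesssim\tau^{-\kappa}/|\pi_j(\theta)|.$$

Both $K$ and $DF_{\tilde\omega,h^{\rm ev}}$ are invariant under $(s,\theta)\mapsto(-s,-\theta)$. When we integrate their product against an even function $\overline T(\theta)$, the average over $I$ may therefore be replaced by the average over $J$. With $W=KD/(p_jr|I|\varrho)$, this gives
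$$\mathbb E\big[W f_{\tilde\omega,h^{\rm ev}}(X)\,\overline T(\theta)\big]=\int_{\mathbb S}h_j^{\rm ev}\,\overline T.$$

For each observation in the second half, draw an independent uniform sign and an independent uniform $\rho\in[\frac12,3]$. Set
$$\xi=\pm\rho\theta,\qquad Z=\tfrac52\rho^d\,W\,\big(Y-f_{\tilde\omega,\tilde h^{\rm lin}}(X)\big).$$
Let $T$ be a bounded function on $\mathbb R^d$, supported in $\{\frac12\le\|x\|\le3\}$ and away from $\{\pi_j=0\}$. Apply the preceding identity to $\overline T(\theta)=\frac12\int(T(\rho\theta)+T(-\rho\theta))\rho^d\,d\rho$. Using (5), polar coordinates and the evenness of $|\pi_j|$, we obtain
$$\Big|\mathbb E[ZT(\xi)]-\int h_j^{\rm ev}T\Big|\lesssim\delta\tau^{-\kappa}\int\frac{|T|}{|\pi_j|},\qquad \mathbb E[Z^2T(\xi)^2]\lesssim\tau^{-2\kappa}\int\frac{T^2}{\pi_j^2}.\tag{6}$$

*Step 3: Fitting at all distances from the ties.* Use Lemma 5 with $\eta=n_\tau^{-1/2}$. Let $\mathcal H^{\rm ev}$ be the set of even parts of $\mathcal H_{\rm ReLU}$. For a cell $\mathcal C$, a scale $t$ and $\phi\in2\mathcal H^{\rm ev}$, define
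$$T_{\mathcal C,t,\phi}(x)=(\mathbf 1_{\mathcal C_t}\Delta_t\phi)(x-tv)-(\mathbf 1_{\mathcal C_t}\Delta_t\phi)(x-2tv),$$
omitting the second term when $t=1$. Then $\int g\,T_{\mathcal C,t,\phi}=\int_{\mathcal C_t}\Delta_tg\,\Delta_t\phi$ for every $g$.

With $P_n$ the average over the second half, put
$$S_{\mathcal C,t}(e)=\sup_\phi\Big|P_n\big[ZT_{\mathcal C,t,\phi}(\xi)\big]-\int e\,T_{\mathcal C,t,\phi}\Big|.$$
Let $\hat e\in\mathcal H^{\rm ev}$ minimize $\sum_{\mathcal C}\sum_{t\ge1/n}S_{\mathcal C,t}(e)^{1/2}$. Our estimator of $h_j$ is $\hat e+\tilde h_j^{\rm lin}$.

Write $g=\hat e-h_j^{\rm ev}$. Taking $\phi=g$ shows that
$$\|\Delta_tg\|_{L^2(\mathcal C_t)}^2\le S_{\mathcal C,t}(\hat e)+S_{\mathcal C,t}(h_j^{\rm ev}).$$
The scales $t<1/n$ contribute $O(1/n)$ to (11). By the choice of $\hat e$,
$$\|g\|_\mu\lesssim\eta^{2\alpha}+\sum_{\mathcal C}\sum_{t\ge1/n}S_{\mathcal C,t}(h_j^{\rm ev})^{1/2}.\tag{7}$$

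*Step 4: The stochastic error.* The function $T_{\mathcal C,t,\phi}$ is linear in $\phi$. Up to a constant, the supremum may thus be restricted to single neurons $\phi=|w^\top\cdot|$ with $w\in\mathbb S$.

The subgraph of $\Delta_t|w^\top\cdot|$ is a Boolean combination of a bounded number of half-spaces. These functions therefore form a VC-subgraph class whose index depends only on $d$, and they are $O(t)$ on $\mathcal C$. Apply (F2) to each of the two terms of $T_{\mathcal C,t,\phi}$, and use (6) and (9). This gives
$$\mathbb E\,S_{\mathcal C,t}(h_j^{\rm ev})\lesssim\eta\,tV_t+\delta\tau^{-\kappa}t\int_{\mathcal C}\lambda_t^{-1}\lesssim\eta\,tV_t+\delta\tau^{-\kappa}t^{1/2}.$$
By Jensen's inequality, (7) and (10),
$$\mathbb E\|g\|_\mu\lesssim n_\tau^{-\alpha}(\log n_\tau)^{\mathbf 1\{m=3\}}+(\delta\tau^{-\kappa})^{1/2}.$$
Averaging over the first half with (4) and summing over $j$ completes the proof. ∎

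### B.3 Proof of Theorem 4

**Part (a).** The Fourier transform of $\mathrm{GELU}''$ is $(1+\xi^2)e^{-\xi^2/2}$, and that of $q(y)=e^{-y^2/4}$ is $2\sqrt\pi e^{-\xi^2}$. The second divided by the first is a Schwartz function. Hence $q=\mathrm{GELU}''*\psi=\mathrm{GELU}*\psi''$ for a Schwartz function $\psi$.

Write $u_2-u_1=y_0w$ with $\|w\|=1$. Set
$$g_1=q(w^\top x-y_0)/p_1,\qquad g_2=-q(w^\top x+y_0)/p_2,$$
and $g_j=0$ for $j>2$. By the convolution formula, small multiples of these functions lie in $\frac12\mathcal H_{\rm GELU}$. Since $q(y-y_0)=e^{y_0y}q(y+y_0)$, we have $\sum_jp_je^{u_j^\top x}g_j=0$. Lemma 1 gives the claim.

**Part (b).** Recall that $\mathrm{GELU}(y)=y\Phi(y)$, with $\Phi$ the standard normal distribution function. For complex $y$ we have $|\Phi(y)|\le1+|\mathrm{Im}\,y|e^{(\mathrm{Im}\,y)^2/2}$. By Montel's theorem, each $h\in\mathcal H_{\rm GELU}$ therefore extends to an entire function with $|h(x)|\lesssim e^{\|x\|^2}$ on $\mathbb C^d$. Moreover,
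$$D_\omega D_{\omega'}(f_G-f_{G'})=\sum_{i,l}p_ip_l'\,(h_i-h_l')(x)\exp\Big(\frac{(u_i+u_l')^\top x}{\|x\|+\tau}\Big).\tag{8}$$

*Global part.* Suppose that $f_G=f_{G'}$. After we group equal exponents in (8), Lemma 6 shows that every coefficient vanishes. At a point where the $h_i(x)$ are not all equal, this is the hypothesis of Lemma 2(a). So the routers agree up to relabeling. By compactness, $\|\omega-\omega'\|$ is as small as we like, after relabeling, once $\|f_G-f_{G'}\|_\mu$ is below a fixed threshold. Above that threshold the claim is trivial.

*Local part.* By (A.2), $2u_j\ne u_i+u_l$ unless $i=l=j$. For nearby routers, $u_j+u_j'$ is therefore uniformly separated from all other exponents in (8). Lemma 6 then bounds $h_j-h_j'$ as claimed. The statement about least squares follows from (2). ∎

## C Auxiliary Results

**Lemma 1 (Two-point bound).** *Consider any of the three routers, and let $\omega\in\Omega$. Suppose that $g_j\in\frac12\mathcal H$ and $\|g_j\|_\mu\le\gamma/(2k)$ for all $j$. Then there are $G,G'\in\mathcal G(\mathcal H)$ with router $\omega$ such that $f_{G'}-f_G=f_{\omega,g}$ and $\mathcal L(G,G')=\max_j\|g_j\|_\mu$. Consequently,*
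$$\mathcal R_n(\mathcal H)\gtrsim\max_j\|g_j\|_\mu\,\exp\big(-n\|f_{\omega,g}\|_\mu^2/(2\sigma^2)\big).$$

*Proof.* Take $h_0\in\frac12\mathcal H$ with $\|h_0\|_\mu\ge2\gamma$, and put $h_j=\frac{j-1}{k-1}h_0$. The class $\mathcal H$ is convex and symmetric, so $G=(\omega,h)$ and $G'=(\omega,h+g)$ belong to $\mathcal G(\mathcal H)$. The $h_j$ are at least $2\gamma/(k-1)$ apart, so the identity permutation attains the loss.

The Kullback–Leibler divergence between the two sample laws is $n\|f_{\omega,g}\|_\mu^2/(2\sigma^2)$. The bound is then Le Cam's two-point inequality (Tsybakov, 2009, Theorem 2.2). ∎

For the next lemma, let $\Gamma\subset\mathbb R^d$ be the group generated by the embeddings of two routers $\omega,\omega'\in\Omega$. Let $\mathbb A$ be the ring of finite sums $\sum_{v\in\Gamma}q_v(s)\mathsf X^v$ with $q_v\in\mathbb R[s]$. Since $\Gamma$ is free abelian of finite rank, $\mathbb A$ is a Laurent polynomial ring and has unique factorization.

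For almost every $\theta$, the map $v\mapsto v^\top\theta$ is injective on $\Gamma$. For such $\theta$, the substitution $\mathsf X^v\mapsto e^{sv^\top\theta}$ embeds $\mathbb A$ in the functions on any interval.

**Lemma 2 (No cancellation).** *Let $D=\sum_jp_j\mathsf X^{u_j}$ and $N=\sum_jp_jy_j\mathsf X^{u_j}$, where the real numbers $y_j$ are not all equal. Define $D',N'$ in the same way from $\omega'$ and any $y'\in\mathbb R^k$.*

*(a) If $ND'=N'D$, then $\omega'=\omega$ up to relabeling.*

*(b) If $D$ divides $N\sum_jp_jq_j(s)\mathsf X^{u_j}$, then the polynomials $q_j$ are all equal.*

*Proof.* We first show that $N$ and $D$ are coprime. The Newton polytope of a nonzero element is the convex hull of its exponents. Leading parts in any direction multiply, so the polytope of a product is the Minkowski sum of the polytopes of its factors (Ostrowski's lemma). Every edge of a summand is parallel to an edge of the sum.

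Let $Q$ divide $N$ and $D$, and suppose that its polytope has an edge. This edge is parallel to some $u_i-u_j$. But $Q$ also divides $N-y_iD$, which is nonzero and has no term $\mathsf X^{u_i}$. So the edge is also parallel to some $u_l-u_{l'}$ with $l,l'\ne i$. Two distinct edges form a forest, so this contradicts (A.2). Thus $Q=q(s)\mathsf X^v$. Since $q$ divides the constant $p_1$, $Q$ is a unit.

(a) The $y_j'$ are not all equal, because $N$ is not a multiple of $D$. Both fractions are therefore reduced, and $D'$ is a unit times $D$. The routers differ by a relabeling and a common shift, and centering removes the shift.

(b) By coprimality, $D$ divides $\sum_jp_jq_j\mathsf X^{u_j}$. If this element is nonzero, its polytope lies in that of $D$, so the quotient has polytope $\{0\}$. The quotient thus lies in $\mathbb R[s]$. ∎

Let $\mathcal H$ be $\mathcal H_{\rm hom}$ or $\mathcal H_{\rm ReLU}$. For a function $F$ on $I\times\mathbb S$, define
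$$\|F\|_*=\sup_{A,\phi}\Big|\int_{I\times\mathbb S} F(s,\theta)A(s,\theta)\phi(\theta)\,ds\,d\theta\Big|.$$
Here $\phi\in\mathcal H\cup\{1\}$, and $A$ has $\|A\|_{C^{d+2}}\le1$ and support in a fixed cube whose interior contains $I\times\mathbb S$. Clearly $\|F\|_*\lesssim\|F\|_{L^2}$.

**Lemma 3 (Stability of the router).** *Let $\tau>0$ and $G,G'\in\mathcal G(\mathcal H)$. Relabel $G'$ so that $\|\omega-\omega'\|$ is smallest. Then $\|\omega-\omega'\|\lesssim_\tau\|F_G-F_{G'}\|_*$. For $\mathcal H_{\rm ReLU}$, the same bound holds for $\|h_j^{\rm lin}-(h_j')^{\rm lin}\|_\mu$.*

*Proof.* Let $\delta=\|\omega-\omega'\|$, and define
$$L_\omega F=\prod_j(\partial_s-a_j)(D_\omega F).$$
This operator annihilates $F_{\omega,h}$ for every $h$. Hence $L_{\omega'}F_G=\sum_jA_j(s,\theta)h_j(\theta)$, where $A_j$ is smooth in $(\omega,\omega',s,\theta)$ and vanishes when $\omega'=\omega$. All derivatives of $A_j$ in $(s,\theta)$ are therefore $O(\delta)$ on compact sets.

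Fix a smooth, nonzero $\chi\ge0$ supported inside $I$. We claim that
$$\int\chi(s)(L_{\omega'}F_G)^2\gtrsim_\tau\delta^2.$$
Suppose not. Then there are $G_n\to G$ and $\omega_n'\to\omega'$, with $\delta_n>0$, along which the integral is $o(\delta_n^2)$. By (A.3), the limits $h_j(\theta)$ are not all equal on some open set $U\subset\mathbb S$.

*Global part.* In the limit, $L_{\omega'}F_G=0$ where $\chi>0$. For almost every $\theta\in U$, the function $D_{\omega'}F_G(\cdot,\theta)$ is then a combination of the $e^{sa_j'}$. This means $ND'=N'D$ in $\mathbb A$, with $y_j=h_j(\theta)$. Lemma 2(a) and the choice of labels give $\delta_n\to0$.

*Local part.* Along a subsequence, $(\omega_n-\omega_n')/\delta_n$ tends to a centered unit vector $(\dot u_j,\dot b_j)_j$. Let dots denote derivatives in this direction with $h$ fixed. Then
$$\delta_n^{-1}L_{\omega_n'}F_{G_n}=\delta_n^{-1}L_{\omega_n'}\big(F_{\omega_n,h_n}-F_{\omega_n',h_n}\big)\to L_\omega\dot F,$$
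so $L_\omega\dot F=0$ where $\chi>0$. For almost every $\theta\in U$, the function $D\dot F=\dot N-N\dot D/D$ is thus a combination of the $e^{sa_j}$. Hence $D$ divides $N\dot D$ in $\mathbb A$, where
$$\dot D=\sum_jp_j(\dot b_j+s\,\dot u_j^\top\theta)\mathsf X^{u_j}.$$
By Lemma 2(b), $\dot b_j$ and $\dot u_j^\top\theta$ do not depend on $j$. Centering forces $\dot b_j=0$ and $\dot u_j=0$. This contradiction proves the claim.

Since $L_{\omega'}F_{G'}=0$, integration by parts in $s$ now gives
$$\delta^2\lesssim_\tau\sum_j\int(F_G-F_{G'})\,L_{\omega'}^*(\chi A_j)\,h_j\lesssim_\tau\delta\,\|F_G-F_{G'}\|_*,$$
where $L^*_{\omega'}$ is the formal adjoint. This is the first assertion.

For the second, let $g=h-h'$. The first assertion gives $\|F_{\omega,g}\|_*\lesssim_\tau\|F_G-F_{G'}\|_*$. We also have
$$\prod_{i\ne j}(\partial_s-a_i)(D_\omega F_{\omega,g})=p_j\pi_j(\theta)e^{sa_j}g_j(\theta).$$
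Integrate this identity against $\chi(s)e^{-sa_j}\pi_j(\theta)\theta$, and integrate by parts. The result is $\|\int_{\mathbb S}\pi_j^2g_j\,\theta\,d\theta\|\lesssim_\tau\|F_{\omega,g}\|_*$. The even part of $g_j$ does not contribute to this integral, and the matrix $\int_{\mathbb S}\pi_j^2\,\theta\theta^\top d\theta$ is positive definite uniformly on $\Omega$. This bounds $g_j^{\rm lin}$. ∎

**Lemma 4 (Exponential sums).** *Let $a$ range over a bounded subset of $\mathbb R^k$, and write $\pi_j=\prod_{i\ne j}(a_j-a_i)$.*

*(a) Let $E(s)=\sum_iy_ie^{sa_i}$, and let $J=I\cup(-I)$ carry its uniform probability measure. Then*
$$|y_j\pi_j|\lesssim_\tau\|E\|_{L^2(I)},\qquad |y_j\pi_j|\lesssim\tau^{-\kappa}\|E\|_{L^2(J)}.$$

*(b) There are smooth functions $E_a(s)$ and $R_j(a)$ with the following properties. The function $R_1$ never vanishes, and $E_a$ has zeros of order at least $\kappa$ at $s=\pm1$. When the $a_j$ are distinct, $E_a(s)=\sum_jR_j(a)\pi_j^{-1}e^{sa_j}$.*

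*Proof.* Let $U_a$ be the $k$-dimensional kernel of $\prod_i(\partial_s-a_i)$, where ties among the $a_i$ are allowed. Give it the norm $|E|=\max_{l<k}|E^{(l)}(0)|$. Its elements depend smoothly on $a$ and on their initial values. By Rolle's theorem and induction on $k$, a nonzero element has at most $k-1$ real zeros, counted with multiplicity.

(a) We have $y_j\pi_j=[\prod_{i\ne j}(\partial_s-a_i)E](0)$, so $|y_j\pi_j|\lesssim|E|$. On a fixed interval, compactness makes the $L^2$ norm equivalent to $|E|$, uniformly in $a$. This gives the first bound.

Let $s_0=\min I$, which lies in $[r_0/(r_0+1),1]$. Since $2(\kappa+1)\ge k$, the zero count and compactness give
$$|E|\lesssim\max_{l\le\kappa}\max_{\pm}|E^{(l)}(\pm s_0)|.$$
The function $y\mapsto E(\pm(s_0+|I|y))$ lies in $U_{\pm|I|a}$. The equivalence of norms on $[0,1]$ gives $|I|^l|E^{(l)}(\pm s_0)|\lesssim\|E\|_{L^2(J)}$. As $|I|\asymp\tau$, the second bound follows.

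(b) Define $E_a\in U_a$ by $E_a(0)=1$, vanishing to order $\kappa$ at $1$, and vanishing to order $k-1-\kappa\ge\kappa$ at $-1$. By the zero count, these $k$ linear conditions have a unique solution, which is smooth in $a$. Put $R_j(a)=[\prod_{i\ne j}(\partial_s-a_i)E_a](0)$. The expansion of $E_a$ follows from the formula for $y_j\pi_j$ above.

The function $\prod_{i\ne1}(\partial_s-a_i)E_a$ equals $R_1(a)e^{sa_1}$. If $R_1(a)=0$, then $E_a$ solves an equation of the same form of order $k-1$ and has $k-1$ zeros. This forces $E_a=0$, a contradiction. ∎

For the next lemma, fix $\omega\in\Omega$, $j\in[k]$ and $\eta\in(0,1]$. Put
$$t_0=\eta^{2/(2+3c)},\qquad \lambda_t(x)=\prod_{i\ne j}\big(|(u_j-u_i)^\top x|+t\big),$$
so that $t_0^{1+c/2}=\eta^{2\alpha}$. A *cell* is the intersection of $\{1\le\|x\|\le2\}$ with a connected component of $\{\pi_j\ne0\}$. There are at most $2^{k-1}$ cells. A *scale* is a number $t\in\{1,\frac12,\frac14,\dots\}$.

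**Lemma 5 (Moving away from the ties).** *Each cell $\mathcal C$ has a vector $v$ with $\|v\|\le\frac14$ such that*
$$|\pi_j(x+tv)|\asymp|\pi_j(x+2tv)|\asymp\lambda_t(x)\gtrsim t^c\qquad(x\in\mathcal C,\ 0<t\le1).\tag{9}$$
*For each scale $t$ define*
$$\mathcal C_t=\begin{cases}\mathcal C,&t\ge t_0,\\ \mathcal C\cap\{\lambda_t\ge t_0^c\},&t<t_0,\end{cases}\qquad V_t=\Big(\int_{\mathcal C_t}\lambda_t^{-2}\Big)^{1/2}.$$
*Then $\int_{\mathcal C}\lambda_t^{-1}\lesssim t^{-1/2}$, and*
$$\sum_{t<t_0}(\eta tV_t)^{1/2}\lesssim\eta^{2\alpha},\qquad \sum_{t\ge t_0}(\eta tV_t)^{1/2}\lesssim\eta^{2\alpha}\big(\log\tfrac2\eta\big)^{\mathbf 1\{m=3\}}.\tag{10}$$
*Finally, let $\Delta_1g(x)=g(x+v)$, and let $\Delta_tg(x)=g(x+tv)-g(x+2tv)$ for $t<1$. Every $g\in2\mathcal H_{\rm hom}$ satisfies $|\Delta_tg|\lesssim t$ on $\mathcal C$, and*
$$\|g\|_\mu\lesssim\eta^{2\alpha}+\sum_{\mathcal C}\sum_t\|\Delta_tg\|_{L^2(\mathcal C_t)}.\tag{11}$$

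*Proof.* Write $\ell_i(x)=(u_j-u_i)^\top x$ for $i\ne j$. By (A.2) and compactness, any $\min\{k-1,d\}$ of these forms are linearly independent, uniformly on $\Omega$. At each point of a cell, all but the $c$ smallest of the $|\ell_i(x)|$ are therefore $\gtrsim1$. In particular, $\lambda_t\gtrsim t^c$.

Pick $x_0\in\mathcal C$. Choose $w$ with $\|w\|\lesssim1$ and $\ell_i(w)=\mathrm{sign}\,\ell_i(x_0)$ for the $c$ forms that are smallest at $x_0$. Add a small fixed multiple of $w$ to $x_0$ and rescale. This produces a $v$ at which every $\ell_i$ has size $\asymp1$ and the same sign as on $\mathcal C$, which proves (9).

Split $\mathcal C$ according to which $c$ forms are smallest, and use those forms as coordinates. For each fixed $p>1$ this gives
$$\int_{\mathcal C}\lambda_t^{-p}\lesssim\Big(\int_0^\infty(y+t)^{-p}dy\Big)^c\lesssim t^{-c(p-1)}.$$
Since $\lambda_t\lesssim1$, the choice $p=1+1/(2c)$ gives the bound on $\int\lambda_t^{-1}$. The choice $p=2$ gives $V_t\lesssim t^{-c/2}$. For $t<t_0$, the choice $p=1+1/c$ gives
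$$V_t^2\lesssim t_0^{1-c}/t,\qquad \mathrm{vol}(\mathcal C\setminus\mathcal C_t)\lesssim t_0^{1+c}/t.$$
Consequently,
$$\eta tV_t\lesssim t_0^{2+c}\cdot\begin{cases}(t/t_0)^{1/2},&t<t_0,\\ (t_0/t)^{c/2-1},&t\ge t_0.\end{cases}$$
Both sums in (10) are geometric, except the second when $c=2$, which has $O(\log(2/\eta))$ terms.

The bound $|\Delta_tg|\lesssim t$ follows from the Lipschitz property. On $\mathcal C$ we have the telescoping sum $g=\sum_t\Delta_tg$. Furthermore,
$$\sum_{t<t_0}\|\Delta_tg\|_{L^2(\mathcal C\setminus\mathcal C_t)}\lesssim\sum_{t<t_0}t^{1/2}t_0^{(1+c)/2}\lesssim\eta^{2\alpha}.$$
By homogeneity, $\|g\|_\mu\lesssim\sum_{\mathcal C}\|g\|_{L^2(\mathcal C)}$. This proves (11). ∎

**Lemma 6 (Extracting an entire coefficient).** *Fix $\tau\in[0,1]$, $K$ and $C$. Let*
$$H(x)=\sum_{i=0}^K\exp\Big(\frac{v_i^\top x}{\|x\|+\tau}\Big)g_i(x),$$
*where $\|v_i\|\le C$, $\|v_i-v_0\|\ge1/C$ for $i\ge1$, and the $g_i$ are entire with $|g_i(x)|\le Ce^{\|x\|^2}$ on $\mathbb C^d$. Then $\sup_{\mathcal X}|g_0|\le C'\|H\|_\mu^\zeta$, where $C'$ and $\zeta>0$ do not depend on the $v_i$ or the $g_i$.*

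*Proof.* Call a quantity *small* if it is at most a constant times a fixed positive power of $\|H\|_\mu$. The constant $C$ may grow from line to line.

*Step 1: One variable.* Let $M(y)=\sum_{i=0}^Ke^{z_i/y}Q_i(y)$. Assume that the complex numbers $z_i$ satisfy $|z_i|\le C$ and $|z_i-z_0|\ge1/C$ for $i\ge1$. Assume also that the $Q_i$ are entire with $|Q_i(y)|\le Ce^{C|y|^4}$, and that $|M|\le\epsilon\le1$ on the unit circle. We show that on a fixed disc, $|Q_0|$ is at most a constant times a positive power of $\epsilon$.

Write $Q_i=\sum_pq_{ip}y^p$. Cauchy's estimate gives $|q_{ip}|\le C^{p+1}p^{-p/4}$. The Laurent coefficients of $M$ satisfy $|M_l|\le\epsilon$. For an integer $L\ge1$ and a polynomial $\varphi(z)=\sum_l\varphi_lz^l$, expanding the exponentials gives
$$\sum_l\varphi_l\,l!\,M_{L-l}=\sum_{i=0}^K\sum_{p\ge0}q_{ip}\,\varphi^{(L-p)}(z_i),\tag{12}$$
where derivatives of negative order are repeated integrals from $0$.

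We choose $\varphi$ by Hermite interpolation. Let $P(z)=\prod_{i\ge1}(z-z_i)/(z_0-z_i)$. For $0\le p_0\le L$, put
$$\varphi(z)=\frac{(z-z_0)^{L-p_0}}{(L-p_0)!}\,P(z)^{L+1}\sum_{l=0}^L\binom{L+l}{l}(1-P(z))^l.$$
The last sum is the Taylor polynomial of $P^{-L-1}$ at $P=1$. Hence, for $0\le p\le L$,
$$\varphi^{(L-p)}(z_i)=\mathbf 1\{i=0,\ p=p_0\}.$$
The degree of $\varphi$ is at most $K'L$ with $K'=3K+1$, and $\sum_l|\varphi_l|\le C^L$. The repeated integrals of $\varphi$ are at most $C^L$ at each $z_i$, so the terms of (12) with $p>L$ total at most $C^LL^{-L/4}$. Thus
$$|q_{0p_0}|\le C^L\big(L^{K'L}\epsilon+L^{-L/4}\big).$$
Summing the Taylor series, $|Q_0|\le C(L^{(K'+1)L}\epsilon+L^{-L/5})$ on a fixed disc. Taking the largest $L$ with $L^{(K'+1)L}\le\epsilon^{-1/2}$ proves the claim.

*Step 2: Most directions.* The function $H$ is Lipschitz on $\mathcal X$, so $\sup_{\mathcal X}|H|$ is small. For $\theta\in\mathbb S$, the map $r\mapsto H(r\theta)$ extends to a function $\widetilde H(r,\theta)$ that is holomorphic on $\mathbb C\setminus\{-\tau\}$. On compact subsets it is bounded uniformly in $\theta$, so by the two-constants theorem it is uniformly small there.

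For large $C$, at least half of the directions $\theta$ satisfy $|(v_i-v_0)^\top\theta|\ge1/C$ for all $i\ge1$. Fix such a $\theta$, and let $r\in[r_0,r_1]$.

If $\tau>0$, apply Step 1 to $M(y)=\widetilde H(y-\tau,\theta)$. Here
$$z_i=-\tau v_i^\top\theta,\qquad Q_i(y)=e^{v_i^\top\theta}g_i((y-\tau)\theta).$$
Evaluating $Q_0$ at $y=r+\tau$ shows that $g_0(r\theta)$ is small.

If $\tau=0$, choose a unit vector $\theta'\perp\theta$ and set
$$\vartheta(y)=\tfrac12(y+y^{-1})\theta+\tfrac1{2\mathrm i}(y-y^{-1})\theta'.$$
This is a real unit vector when $|y|=1$. Apply Step 1 to $M(y)=\widetilde H(ry,\vartheta(y))$. Here
$$z_i=\tfrac12v_i^\top(\theta+\mathrm i\theta'),\qquad Q_i(y)=e^{\bar z_iy}g_i(ry\vartheta(y)).$$
The growth condition holds because $y\vartheta(y)$ is a quadratic polynomial. Evaluating $Q_0$ at $y=1$ again shows that $g_0(r\theta)$ is small.

*Step 3: All directions.* We now know that $g_0$ is small on a set that fills half of $\mathcal X$. Let $A^L$ be the corresponding constant in (F3) for the ball of radius $r_1$. By the growth bound, the Taylor polynomial of $g_0$ of degree $L$ has error at most $C(2A)^{-L}$ on that ball. Hence
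$$\sup_{\mathcal X}|g_0|\le C\big(A^L\cdot\text{small}+2^{-L}\big).$$
Optimizing over $L$ completes the proof. ∎
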